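\documentclass[12pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
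\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sign}{sign}

\title{Which Activations Need Quadratic Width\\to Approximate the Maximum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Safran, Reichman and Valiant proved that depth 3 ReLU networks of width $d(d+1)$ approximate the maximum of $d$ inputs to every accuracy, and gave a lower bound of $d^2/5$ for exponentially bounded weights. We ask how much of this is due to the ReLU. We prove that $\floor{(d-1)^2/4}$ neurons are necessary in the first hidden layer, with no restriction on the weights, for every activation whose tails and singularities have convergent power expansions. This includes all semialgebraic activations. A new construction of width $\floor{(d+1)^2/4}$ shows that the optimal width for the ReLU is $d^2/4+\Ocal(d)$. For softplus, GELU, SiLU and Mish the quadratic bound is false: hidden layers of $d+2$ and $2d-1$ neurons reach every accuracy $\varepsilon$. These networks have weights exponential in a power of $1/\varepsilon$, and we prove that with smaller weights the optimal width is again $d^2/4+\Ocal(d)$. The lower bounds continue the network analytically around the set where three inputs tie, and then apply Mantel's theorem to a linear space of Hessians.
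\end{abstract}

\section{Introduction}

In practice the ReLU is often replaced by a smooth relative such as GELU or SiLU. Upper bounds survive this change, since one rescaled neuron of the new kind imitates a ReLU as accurately as we like \cite{zhang}. Lower bounds need not survive it. Their proofs usually restrict the input to a region where a whole layer is affine, and a smooth activation has no such region.

The maximum function
\[
    f_d(\bx)\coloneqq\max\{x_1,\ldots,x_d\}
\]
is a good test case. Safran, Reichman and Valiant \cite{srv} found that it can be approximated to arbitrary $L_2$ accuracy by a \emph{fixed} ReLU architecture, in which only the weights change. Width $d(d+1)$ suffices at depth 3, width $\Ocal(d^{4/3})$ at depth 5, and width $\Ocal(d)$ at depth $\Ocal(\log\log d)$. Two of their three lower bounds apply to essentially all activations. The third, which separates depth 3 from depth 5, is proved for the ReLU alone: at depth 3, width $d^2/5$ and weights $\exp(\Ocal(d))$ leave an error of at least $d^{-\Ocal(1)}$.

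We study how far this quadratic bound extends. For an activation $\sigma$, we ask for the smallest depth 3 architecture that approximates $f_d$ to every accuracy. The answer is sensitive to the tail of $\sigma$. For example, the functions
\[
    \text{squareplus}(z)=\tfrac12\big(z+\sqrt{z^2+4}\big)
    \qquad\text{and}\qquad
    \text{softplus}(z)=\ln(1+e^z)
\]
are both analytic, convex, increasing and asymptotic to the ReLU. The first needs width $d^2/4+\Ocal(d)$, and the second needs less than $2d$. Table~\ref{tbl} lists our bounds.

\begin{table}[t]
    \caption{Neurons needed in the first hidden layer of a depth 3 architecture that approximates $f_d$ on $[0,1]^d$ to every accuracy $\varepsilon$. The weight restriction refers to $\varepsilon\to0$ with the architecture fixed. The lower bounds allow a second hidden layer of any fixed size. In the upper bounds it has at most $\floor{(d+1)^2/4}$ neurons, and in the last row $2d-1$.}
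    \label{tbl}
    \centering\footnotesize
    \medskip
    \begin{tabular}{ll|ll}
        \toprule
        Activation & Weights & Lower bound & Upper bound\\
        \midrule
        any power-law activation & arbitrary & $\floor{(d-1)^2/4}$ (Thm.~\ref{thm:power}) & \\
        ReLU, hard-swish, squareplus & arbitrary & $\floor{(d-1)^2/4}$ (Thm.~\ref{thm:power}) & $\floor{(d+1)^2/4}$ (Thm.~\ref{thm:quarter})\\
        sigmoid, $\tanh$, $\erf$ & $\exp(\varepsilon^{-o(1)})$ & $\floor{(d-1)^2/4}$ (Thm.~\ref{thm:weights}) & \\
        softplus, GELU, SiLU, Mish & $\exp(\varepsilon^{-o(1)})$ & $\floor{(d-1)^2/4}$ (Thm.~\ref{thm:weights}) & $\floor{(d+1)^2/4}$ (Thm.~\ref{thm:quarter})\\
        softplus, GELU, SiLU, Mish & arbitrary & $d$ (\cite[Thm.~4.4]{srv}) & $d+2$ (Thm.~\ref{thm:linear})\\
        \bottomrule
    \end{tabular}
\end{table}

Sec.~\ref{sec:prelims} fixes notation. Sec.~\ref{sec:positive} contains the constructions, Sec.~\ref{sec:negative} the lower bounds, and Sec.~\ref{sec:summary} some open questions. Full proofs are in the appendices.

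\subsection*{Our contributions}

\begin{itemize}
    \item
    Our main result is a lower bound of $\floor{(d-1)^2/4}$ for a large class of activations, with arbitrary weights (Thm.~\ref{thm:power}). The class contains all piecewise polynomial, rational and algebraic activations, as well as $\arctan$ and real powers of the ReLU. The bound is the same for all of them.

    \item
    We show that the constant $1/4$ is optimal (Thm.~\ref{thm:quarter}). If the second hidden layer may also read the input, then the least size of the first hidden layer for the ReLU is exactly $\floor{(d-1)^2/4}$.

    \item
    We show that the bound fails for the common smooth replacements of the ReLU (Thm.~\ref{thm:linear}). They reach linear width already at depth 3, so further depth can save at most a factor of 2 in width.

    \item
    We prove that this saving requires exponentially large weights (Thm.~\ref{thm:weights}). The same proof gives a quadratic lower bound for sigmoidal networks with subexponential weights.
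\end{itemize}

\subsection*{Related work}

\paragraph{Approximating and computing the maximum}
The closest work is \cite{srv}. We take from it the plan of looking at three tied inputs and invoking Mantel's theorem, and the device of switching a neuron off by a large multiple of $\sum_j\relu{x_j-x_i}$. Our lower bounds do not subsume \cite[Thm.~4.3]{srv}. That theorem gives an explicit inverse polynomial error, whereas ours concern the limit $\varepsilon\to0$ and have constants that we do not estimate.

Safran \cite{safran} proves lower bounds for exact computation by ReLU networks with arbitrary weights, including roughly $d^2/8$ at depth 3. Such bounds do not imply bounds for approximation, because the functions realized by an architecture need not form a closed set \cite{petersen}. Two hidden layers are now known to compute $f_d$ exactly when the width is unrestricted \cite{brunck,zimmermann}. Dutta, Safran and Valiant \cite{dutta} obtain linear width with ReLU networks of depth 46, up to an additional error of $\exp(-d^{\Omega(1)})$.

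\paragraph{Comparing activations}
Separations between activations go back at least to Maass, Schnitger and Sontag \cite{maass}. Maiorov and Pinkus \cite{maiorov} built a special activation for which depth 3 and width $\Ocal(d)$ approximate every continuous function, so a quadratic bound must assume something about $\sigma$. Thm.~\ref{thm:linear} shows that it already fails for activations in everyday use. The construction uses the familiar principle behind the softmax, that one exponential dominates a sum. It avoids the division or logarithm that normally follows.

\paragraph{Sources of our tools}
The fact that the Hessians of a depth 2 network lie in the span of the matrices $\bw\bw^\top$ is used for identifying networks in \cite{fornasier}, and a related rank argument gives depth 2 lower bounds in \cite{zhu}. Our sum over four quadrants extends the standard reason why $\max\{0,y_1,y_2\}$ is not a depth 2 ReLU network \cite{mukherjee,koutschan}. The use of o-minimality for neural networks goes back to \cite{macintyre}. Our two compactness lemmas are variants of classical facts on functions that take each value a bounded number of times \cite{schiff,roytwarf}.

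\section{Preliminaries and notation}\label{sec:prelims}

\paragraph{Notation and terminology}
We write $[n]=\{1,\ldots,n\}$ and $\relu{z}=\max\{0,z\}$. Vectors are bold, $\be_i$ is the $i$-th standard basis vector, and $\norm{\cdot}$ is the Euclidean norm. The open ball in $\C^d$ with center $\bp$ and radius $r$ is $\ball(\bp,r)$. The imaginary unit is $\ii$, and $\Log$ is the principal logarithm.

\paragraph{Neural networks}
A depth 3 $\sigma$ network with \emph{hidden sizes} $(n,m)$ is a function
\[
    \Ncal(\bx)=c_0+\sum_{j=1}^m c_j\,\sigma(g_j(\bx)),
    \qquad
    g_j(\bx)=a_{j0}+\sum_{i=1}^n a_{ji}\,\sigma(\bw_i^\top\bx+b_i).
\]
Its \emph{width} is $\max\{n,m\}$, and its \emph{weights} are all of its real parameters, including the biases. We call $\sigma$ a \emph{rectifier} if it is measurable and $|\sigma(z)-\relu{z}|\le K$ for some constant $K\ge1$ and all $z$. In that case
\begin{equation}\label{eq:imitate}
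    \left|\sigma(Mz)/M-\relu{z}\right|\le K/M\qquad\text{for all } z\in\reals,\ M>0.
\end{equation}
The ReLU, hard-swish, squareplus, softplus, GELU, SiLU, Mish and ELU are rectifiers.

\paragraph{Approximation error}
We set $\err(\Ncal)\coloneqq\E[(\Ncal(\bx)-f_d(\bx))^2]$, where $\bx$ is uniform on $[0,1]^d$.

\section{Depth 3 approximations}\label{sec:positive}

The network of \cite{srv} compares all pairs of inputs in its first hidden layer. About half of these comparisons can be postponed.

\begin{theorem}\label{thm:quarter}
    Let $\sigma$ be a rectifier, $d\ge2$ and $\varepsilon\in(0,1)$. There is a depth 3 $\sigma$ network $\Ncal$ of width $\floor{(d+1)^2/4}$, with weights polynomial in $d$ and $1/\varepsilon$, such that $\err(\Ncal)\le\varepsilon$.
\end{theorem}

We split the inputs into two halves, and the first layer compares inputs within each half. The second layer has a neuron for each pair of inputs from different halves. This neuron is switched off unless both inputs won their halves, in which case it compares them.

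A much smaller network exists if the activation approaches an asymptote quickly without reaching it.

\begin{assumption}[Fast tail]\label{asm:fast}
    The activation $\sigma$ is a rectifier. Either for $\rho(z)=\sigma(z)-z$ (a \emph{right tail}), or for $\rho(z)=\sigma(-z)-c$ with some constant $c$ (a \emph{left tail}), there is $z_0\ge1$ such that $\rho$ has constant sign on $[z_0,\infty)$ and
    \[
        |\rho(z)|\ge e^{-z^2},\qquad |\rho(z+s)|\le e^{-s/2}|\rho(z)|\qquad\text{for all }z\ge z_0,\ s\ge0.
    \]
\end{assumption}

Softplus, GELU, SiLU and Mish have a fast right tail, and ELU has a fast left tail (Appendix~\ref{app:activations}).

\begin{theorem}\label{thm:linear}
    Let $\sigma$ satisfy Assumption~\ref{asm:fast}, $d\ge2$ and $\varepsilon\in(0,1)$. There is a depth 3 $\sigma$ network $\Ncal$ with weights at most $\exp(\mathrm{poly}(d,1/\varepsilon))$ such that $\err(\Ncal)\le\varepsilon$. Its hidden sizes are $(d+2,\,2d-1)$ for a right tail and $(2d,\,2d-1)$ for a left tail.
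\end{theorem}

By \cite[Thm.~4.4]{srv}, a network of any depth and activation with at most $d-1$ neurons in its first hidden layer has error $\Omega(d^{-4.5})$. So $d+2$ is within two neurons of the optimum.

For the construction, put $\rho_j=|\rho(\beta(2-x_j))|$ with $\beta$ large. The $\rho_j$ of the largest input is far larger than the others. Hence
\[
    P_i(\bx)\coloneqq\sum_{j=1}^d(2i+1-2j)\,\rho_j
\]
is positive exactly when the largest input has index at most $i$, except near ties. For large $\alpha$, the sum
\begin{equation}\label{eq:G}
    G(\bx)\coloneqq\relu{x_d}+\sum_{i=1}^{d-1}\Big(\relu{\alpha P_i(\bx)+x_i}-\relu{\alpha P_i(\bx)+x_{i+1}}\Big)
\end{equation}
then telescopes to the maximum. With a right tail, a single neuron carries both $x_j$ and $\rho_j$, and two further neurons remove the linear parts from all the $P_i$ at once. Both theorems are proved in Appendix~\ref{app:positive}.

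\section{Approximation lower bounds}\label{sec:negative}

\subsection{Power-law activations require width $d^2/4$}

We say that a function $\varphi$ of a small variable $s>0$ has a \emph{power expansion} if, for all sufficiently small $s$, it is a finite sum
\begin{equation}\label{eq:expansion}
    \varphi(s)=\sum_{\nu}s^{\lambda_\nu}(\ln s)^{k_\nu}H_\nu(s).
\end{equation}
Here the $\lambda_\nu$ are real, the $k_\nu\ge0$ are integers, and the $H_\nu$ are real power series with positive radius of convergence.

\begin{assumption}[Power-law activation]\label{asm:power}
    The functions $s\mapsto\sigma(\pm1/s)$, and $s\mapsto\sigma(a\pm s)$ for every $a\in\reals$, have power expansions.
\end{assumption}

Every semialgebraic function satisfies this assumption. It requires neither continuity nor monotonicity.

\begin{theorem}\label{thm:power}
    Let $\sigma$ satisfy Assumption~\ref{asm:power}. Let $d\ge3$ and $n<\floor{(d-1)^2/4}$, and let $m$ be arbitrary. There is $\varepsilon_0=\varepsilon_0(\sigma,d,m)>0$ such that every depth 3 $\sigma$ network $\Ncal$ with hidden sizes $(n,m)$ satisfies
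    \[
        \err(\Ncal)\ge\varepsilon_0.
    \]
    This remains true if an arbitrary affine function of $\bx$ may be added to each $g_j$.
\end{theorem}

We outline the proof, which is in Appendix~\ref{app:negative}. Suppose that a sequence of networks converges to $f_d$. The spans of the matrices $\bw_i\bw_i^\top$ have a limit $W$ of dimension at most $n$. We show that for \emph{every} triple of inputs, $W$ contains a nonzero quadratic form in the differences of these three inputs. Gaussian elimination then produces at most $\dim W$ pairs that meet every triangle of the complete graph, and Mantel's theorem finishes the proof.

To find the quadratic form, consider a typical point where the three inputs tie for the maximum. If a singular hyperplane of the first layer passes through it in the limit, then the normal of that hyperplane supplies the form. Otherwise the $g_j$ are holomorphic near the point, and after normalization they have nonzero limits. If one of the limits vanishes to second order along the tie, then its derivatives supply the form. In the remaining case, each neuron of the second layer reacts to the sign of at most one of the two differences $y_1,y_2$. We continue the network analytically from each of the four quadrants of the $(y_1,y_2)$ plane, and take the alternating sum. Every neuron cancels exactly, whatever the size of its weights, but $\max\{0,y_1,y_2\}$ does not.

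Thus the optimal depth 3 width for every power-law rectifier lies between $\floor{(d-1)^2/4}$ and $\floor{(d+1)^2/4}$. The difference is $d$, and it consists of the neurons in Thm.~\ref{thm:quarter} that merely copy the input. By \cite[Thm.~3.4]{srv} and Eq.~\eqref{eq:imitate}, width $\Ocal(d^{4/3})$ suffices at depth 5. So the separation between depths 3 and 5 holds for all of these activations, with arbitrary weights.

\subsection{Smaller networks require exponential weights}

Softplus escapes Thm.~\ref{thm:power} because $e^{\beta z}$ repeats its values more and more often in a fixed complex disc as $\beta$ grows. This destroys the compactness that the proof needs. However, weights of size $B$ can only detect an exponential tail up to a distance of about $\ln B$. Magnifying the input by a power of $\ln B$ therefore restores the argument.

\begin{theorem}\label{thm:weights}
    Let $\sigma$ be softplus, GELU, SiLU, Mish, ELU, the logistic sigmoid, $\tanh$ or $\erf$. Let $d\ge3$ and $n<\floor{(d-1)^2/4}$, and let $m$ be arbitrary. There is $C=C(\sigma,d,m)\ge3$ such that for all $B\ge C$, every depth 3 $\sigma$ network $\Ncal$ with hidden sizes $(n,m)$ and weights of magnitude at most $B$ satisfies
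    \[
        \err(\Ncal)\ge(\ln B)^{-C}.
    \]
\end{theorem}

For such an architecture, a small error $\varepsilon$ costs weights of at least $\exp(\varepsilon^{-1/C})$. This matches Thm.~\ref{thm:linear} up to the power of $\varepsilon$.

\section{Summary}\label{sec:summary}

The quadratic cost of approximating the maximum at depth 3 does not depend on piecewise linearity. The bound $\floor{(d-1)^2/4}$ holds for all power-law activations, and it is tight for the ReLU up to $d$ neurons. The standard smooth rectifiers reach linear width, but only with exponentially large weights.

Several questions remain. Our proofs use compactness, and explicit values of $\varepsilon_0$ and $C$ would show at which accuracy the quadratic cost sets in. We have not settled $\tanh$ with unrestricted weights, since it is neither a power-law activation nor a rectifier. Finally, we do not know whether every power-law activation needs superlinear width at depths 4 and above.

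\appendix

\section{Activations that satisfy our assumptions}\label{app:activations}

A set or function is \emph{definable} if it can be described by a first-order formula over the ordered field $\reals$ that uses real constants, the real functions $\exp$ and $\erf$, and restrictions of real analytic functions to compact boxes inside their domains. We identify $\C$ with $\reals^2$. Definable functions are closed under arithmetic and composition. They include $\Log$, the complex exponential on any horizontal strip of finite height, and any power series on a closed disc inside its disc of convergence. The one nontrivial fact that we need about them is Thm.~\ref{thm:ominimal}.

\paragraph{Fast tails}
Let $\Psi$ be the standard Gaussian distribution function. The activations and their tails are as follows.
\begin{center}\small
\begin{tabular}{l|lll}
    \toprule
    & $\sigma(z)$ & $\rho(z)$ for $z>0$ & $\lim_{z\to\infty}(\ln|\rho|)'$\\
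    \midrule
    softplus & $\ln(1+e^z)$ & $\ln(1+e^{-z})$ & $-1$\\
    GELU & $z\Psi(z)$ & $-z\Psi(-z)$ & $-\infty$\\
    SiLU & $z/(1+e^{-z})$ & $-z/(1+e^z)$ & $-1$\\
    Mish & $z\tanh(\ln(1+e^z))$ & $-2z/((1+e^z)^2+1)$ & $-2$\\
    ELU & $\relu{z}+e^{\min\{z,0\}}-1$ & $e^{-z}$ (left tail) & $-1$\\
    \bottomrule
\end{tabular}
\end{center}
In every row $z^{-2}\ln|\rho(z)|$ tends to $0$ or to $-1/2$. Together with the last column, this gives Assumption~\ref{asm:fast}.

\paragraph{Power-law activations}
A semialgebraic function of $s$ equals a convergent Puiseux series for small $s>0$. Grouping its exponents modulo 1 gives Eq.~\eqref{eq:expansion}. This covers the ReLU, leaky ReLU, hard-tanh, hard-swish, softsign, squareplus and rational activations. Further examples are $\relu{z}^\lambda$ for real $\lambda>0$, and $\arctan$, since $\arctan(1/s)=\pi/2-\arctan s$.

We will use two consequences of Assumption~\ref{asm:power}. First, every point of $[-\infty,\infty]$ has a punctured neighborhood on which $\sigma$ is real analytic. By compactness, $\sigma$ is real analytic outside a finite set $S\subset\reals$, and we always include $0$ in $S$. Second, if $\varphi$ is as in Eq.~\eqref{eq:expansion}, then for small enough $\delta>0$ the function
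\begin{equation}\label{eq:Phi}
    \Phi(\zeta)\coloneqq\sum_\nu e^{\lambda_\nu\zeta}\zeta^{k_\nu}H_\nu(e^\zeta),
    \qquad \operatorname{Re}\zeta<\ln\delta,\quad|\operatorname{Im}\zeta|<10,
\end{equation}
is holomorphic and definable, and $\varphi(s)=\Phi(\ln s)$ for $0<s<\delta$.

\paragraph{The activations in Thm.~\ref{thm:weights}}
Let $\Sigma\coloneqq\{x+\ii y:|y|(1+|x|)<1\}$. The proof of that theorem uses only two properties.
\begin{enumerate}
    \item[(E1)] The activation is Lipschitz, and there is a function $\sigma_\infty$, affine on each of $(-\infty,0)$ and $[0,\infty)$, with $|\sigma(z)-\sigma_\infty(z)|=\Ocal(e^{-|z|/2})$.
    \item[(E2)] There are definable holomorphic functions $\sigma_+,\sigma_-$ on $\Sigma$ that agree with $\sigma$ on $[0,\infty)$ and on $(-\infty,0]$, respectively.
\end{enumerate}
Property (E1) is immediate from the formulas. For (E2), note that $e^z$ is definable on $|\operatorname{Im}z|<1$ and has positive real part there. This handles all the listed activations except $\erf$ and GELU. For these two we use
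\[
    \erf(x+\ii y)=\erf(x)+\frac{2\ii}{\sqrt\pi}\,y\,e^{-x^2}\int_0^1\exp(y^2s^2-2\ii xys)\,ds.
\]
The integral is an entire function of $(y,xy)$, and this pair is bounded on $\Sigma$.

\section{Proofs from Sec.~\ref{sec:positive}}\label{app:positive}

Call $\bx\in[0,1]^d$ \emph{$\delta$-spaced} if $|x_i-x_j|\ge\delta$ for all $i\ne j$. By a union bound, a uniform $\bx$ fails to be $\delta$-spaced with probability at most $d^2\delta$.

\begin{proof}[Proof of Thm.~\ref{thm:quarter}]
    Split $[d]$ into parts $V_1,V_2$ of sizes $\lceil d/2\rceil$ and $\floor{d/2}$. Let $D_i=\sum_j\relu{x_j-x_i}$, where $j$ ranges over the part containing $i$. With $\alpha=4d^6/\varepsilon$, define
    \[
        \Ncal_0(\bx)=\sum_{j\in V_2}\relu{x_j-\alpha D_j}+\sum_{i\in V_1}\sum_{j\in V_2}\relu{x_i-x_j-\alpha D_i-\alpha D_j}.
    \]
    The first hidden layer computes $\relu{x_i}=x_i$ for all $i$, and $\relu{x_j-x_i}$ for all $i<j$ in the same part. This suffices because $\relu{x_i-x_j}=\relu{x_j-x_i}+x_i-x_j$. The layer has $d+\floor{(d-1)^2/4}=\floor{(d+1)^2/4}$ neurons. The second has $\floor{d/2}(\lceil d/2\rceil+1)\le\floor{(d+1)^2/4}$.

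    Let $\bx$ be $(1/\alpha)$-spaced, and let $i^*\in V_1$ and $j^*\in V_2$ index the largest inputs of the two parts. Then $D_{i^*}=D_{j^*}=0$, and $\alpha D_i\ge1$ for every other $i$. Hence
    \[
        \Ncal_0(\bx)=x_{j^*}+\relu{x_{i^*}-x_{j^*}}=f_d(\bx).
    \]
    Since $|\Ncal_0-f_d|\le d^2$ on the whole cube, we get $\err(\Ncal_0)\le d^6/\alpha=\varepsilon/4$.

    Now replace each $\relu{z}$ by $\sigma(Mz)/M$. The incoming weights of a second layer neuron of $\Ncal_0$ have absolute sum at most $8\alpha d$. By Eq.~\eqref{eq:imitate}, the output changes by at most $9\alpha d^3K/M$. Take $M=18\alpha d^3K/\sqrt\varepsilon$ and apply the triangle inequality in $L_2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:linear}]
    Set
    \[
        \delta=\frac{\varepsilon}{4d^4},\qquad
        \beta=\max\left\{z_0,\frac{2\ln(4d^2)}{\delta},\frac{8dK}{\sqrt\varepsilon}\right\},\qquad
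        \alpha=2e^{4\beta^2},\qquad M=(2d+2)\alpha\beta.
    \]
    Let $z_j=\beta(2-x_j)\in[\beta,2\beta]$ and $\rho_j=|\rho(z_j)|$ for $j\in[d]$, and let $G$ be as in Eq.~\eqref{eq:G}.

    Suppose that $\bx$ is $\delta$-spaced with largest coordinate $x_k$. By Assumption~\ref{asm:fast}, $\rho_k\ge e^{-4\beta^2}$, and $\rho_j\le e^{-\beta\delta/2}\rho_k\le\rho_k/(4d^2)$ for $j\ne k$. The coefficients $2i+1-2j$ have magnitude between $1$ and $2d$. So $P_i$ has the sign of $2i+1-2k$, and $|\alpha P_i|\ge\alpha\rho_k/2\ge1$. The $i$-th summand of Eq.~\eqref{eq:G} is therefore $x_i-x_{i+1}$ for $i\ge k$ and $0$ for $i<k$, which gives $G(\bx)=x_k$. For arbitrary $\bx$, each summand has magnitude at most $1$, so $|G-f_d|\le d$. Thus $\err(G)\le d^4\delta=\varepsilon/4$.

    We next show that affine combinations of the first layer give each $x_j$ up to $K/\beta$, and each $P_i$ up to $(2d+1)K/M$. For a left tail, use the $2d$ neurons $\sigma(-z_j)$ and $\sigma(\beta x_j)$. The former give the $\rho_j$ exactly, and the latter give the $x_j$ by Eq.~\eqref{eq:imitate}. For a right tail, use $d+2$ neurons to form
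    \[
        u_j=\sigma(z_j)=z_j+\rho(z_j),\qquad
        v_0=\frac1M\sigma\Big(M\sum_jz_j\Big),\qquad
        v_1=\frac1M\sigma\Big(M\sum_jjz_j\Big).
    \]
    Then $2-u_j/\beta$ is within $K/\beta$ of $x_j$. By Eq.~\eqref{eq:imitate},
    \[
        \sum_j(2i+1-2j)u_j-(2i+1)v_0+2v_1
    \]
    is within $(2d+1)K/M$ of $\pm P_i$, where the sign is the constant sign of $\rho$.

    Substitute these approximations in Eq.~\eqref{eq:G}, and replace each of its $2d-1$ ReLUs by $\sigma(M\,\cdot)/M$. Each changes by at most $K/\beta+\alpha(2d+1)K/M+K/M\le2K/\beta$. The resulting network is within $4dK/\beta\le\sqrt\varepsilon/2$ of $G$ on the cube, so its error is at most $\varepsilon$. Its weights are at most $\exp(\Ocal(\beta^2))$.
\end{proof}

\section{Proofs from Sec.~\ref{sec:negative}}\label{app:negative}

Sequences are indexed by $t=1,2,\ldots$. We pass to subsequences, and discard finitely many terms, without changing notation. In particular, whenever we distinguish finitely many cases, we assume that the same case occurs for all $t$. Convergence of linear subspaces means convergence of their orthogonal projections.

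\begin{definition}\label{def:tame}
    A sequence of holomorphic functions $h_t$ on an open set $U\subseteq\C^d$ is \emph{tame} if there are a definable function $h:\Lambda\times U\to\C$, with $\Lambda\subseteq\reals^k$ for some $k$, and parameters $\lambda_t\in\Lambda$, such that $h_t=h(\lambda_t,\cdot)$ for all $t$.
\end{definition}

The parameters may be unbounded. Hence tameness is preserved by linear combinations of a fixed number of sequences with arbitrary coefficients depending on $t$. It is also preserved by composition with affine maps depending on $t$, and with fixed definable holomorphic maps, whenever the composition is defined on a fixed definable open set.

\begin{definition}\label{def:covers}
    For a triple $I\subseteq[d]$, let $F_I=\{\bx\in\reals^d:x_i=x_j\text{ for all }i,j\in I\}$. A linear space $W$ of real symmetric $d\times d$ matrices \emph{covers} $I$ if it contains a matrix $A\ne0$ with $A\bv=\bzero$ for all $\bv\in F_I$.
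\end{definition}

By Lemma~\ref{lem:mantel}, a space that covers every triple has dimension at least $\floor{(d-1)^2/4}$. By symmetry it will suffice to treat $I=\{1,2,3\}$, and we write $F=F_{\{1,2,3\}}$.

\subsection{The second hidden layer near a triple tie}

Both lower bounds rest on the following statement.

\begin{proposition}\label{prop:key}
    Let $U=\ball(\bp,3r)$ with $\bp\in F$. Let $h_t,g_{1,t},\ldots,g_{m,t}$ be tame sequences on $U$ that are real on $U\cap\reals^d$. Let $\sigma_1,\ldots,\sigma_m$ satisfy Assumption~\ref{asm:power}, and let $c_{j,t}\in\reals$. Suppose that
    \[
        \Ncal_t\coloneqq h_t+\sum_{j=1}^mc_{j,t}\,\sigma_j(g_{j,t})\ \longrightarrow\ \max\{x_1,x_2,x_3\}
        \quad\text{almost everywhere on }U\cap\reals^d.
    \]
    Suppose also that $\nabla^2g_{j,t}(\bx)\in W_t$ for all $j$ and all $\bx\in U\cap\reals^d$, where $W_t\to W$ are linear spaces of real symmetric matrices. Then $W$ covers $\{1,2,3\}$.
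\end{proposition}

\begin{proof}
    Assume that $W$ does not cover $\{1,2,3\}$. Let $S\ni0$ be a finite set outside which all the $\sigma_j$ are real analytic. Fix $\delta$ so that Eq.~\eqref{eq:Phi} applies to all their expansions at the points of $S$ and at $\pm\infty$.

    \paragraph{Step 1: Normalized limits.}
    If $g_{j,t}$ is a constant function, we move its term into $h_t$. For each remaining $j$ and each $s\in S$, let $M_{j,s,t}>0$ be the supremum of $|g_{j,t}-s|$ on $U'=\ball(\bp,r)$. By Lemma~\ref{lem:several}, we may assume that
    \begin{equation}\label{eq:gamma}
        \frac{g_{j,t}-s}{M_{j,s,t}}\longrightarrow\gamma_{j,s}\not\equiv0\qquad\text{uniformly on }U',
    \end{equation}
    and that $M_{j,0,t}$ converges in $[0,\infty]$. Each limit $\gamma=\gamma_{j,s}$ is holomorphic, and real at real points. Derivatives converge as well, so $\nabla^2\gamma$ takes values in $W$ on $U'\cap\reals^d$. As $W$ is a linear space, so does every partial derivative of $\nabla^2\gamma$.

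    \paragraph{Step 2: No limit vanishes to second order along $F$.}
    Suppose that $\gamma$ and $\nabla\gamma$ vanish identically on $F\cap U'$. Since $\gamma\not\equiv0$, there is a least $a\ge2$ such that some partial derivative of order $a$ is nonzero at some point $\bx\in F\cap U'$. Choose a partial derivative $\partial$ of order $a-2$ with $A\coloneqq\nabla^2\partial\gamma(\bx)\ne0$. Then $A\in W$. By the minimality of $a$, the gradient $\nabla\partial\gamma$ vanishes on $F\cap U'$. Differentiating it along $\bv\in F$ gives $A\bv=\bzero$, contrary to our assumption on $W$.

    By analyticity, the common zeros of $\gamma$ and $\nabla\gamma$ therefore form a null subset of $F\cap U'$. Since $\reals^d=F\oplus\mathrm{span}(\be_1,\be_2)$, Fubini's theorem gives a point $\bq\in F\cap U'$ that avoids all these null sets, and such that $\Ncal_t$ converges to the target almost everywhere on the real plane $\{\bq+y_1\be_1+y_2\be_2\}$ within $U$. We may also require that $\gamma(\bq)\ne0$ for each $\gamma$ that does not vanish identically on $F\cap U'$.

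    From now on we regard all functions as functions of $\by=(y_1,y_2)\in\C^2$. After subtracting $q_1$ from $h_t$, the target is $\max\{0,y_1,y_2\}$. Each limit has the form
    \[
        \gamma(\by)=a_0+a_1y_1+a_2y_2+\Ocal(\norm{\by}^2),\qquad(a_0,a_1,a_2)\in\reals^3\setminus\{\bzero\}.
    \]
    Indeed, if $a_0=0$, then $\gamma$ vanishes on $F\cap U'$. Its nonzero gradient at $\bq$ is then orthogonal to $F$, so it is not orthogonal to both $\be_1$ and $\be_2$.

    Let $\mu(\by)$ be the first of the monomials $a_0,\ a_2y_2,\ a_1y_1$ whose coefficient is nonzero. Put $r_1=\kappa\eta$ and $r_2=\eta$, and let
    \[
        T=\{\by\in\C^2:e^{-1}r_i<|y_i|<er_i\text{ for }i=1,2\}.
    \]
    Fix a small $\kappa<e^{-2}$. For all sufficiently small $\eta$ we then have $|\gamma/\mu-1|\le1/4$ on $T$, for each of the finitely many limits. Also $|y_1|<|y_2|$ on $T$. Since $\mu$ is bounded away from zero on $T$, Eq.~\eqref{eq:gamma} shows that for large $t$,
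    \begin{equation}\label{eq:monomial}
        \left|\frac{g_{j,t}-s}{M_{j,s,t}\,\mu_{j,s}}-1\right|\le\frac12\qquad\text{on }T.
    \end{equation}

    \paragraph{Step 3: Each neuron sees at most one sign.}
    If $M_{j,0,t}$ has a finite limit, then $g_{j,t}$ converges uniformly on $U'$ to a function $g_j$. We distinguish three cases, and take $\eta$ small enough for all $j$.
    \begin{enumerate}
        \item[(a)] $M_{j,0,t}$ is bounded and $g_j(\bzero)\notin S$. On a fixed complex neighborhood of $\bzero$, the values of $g_{j,t}$ lie in a small disc on which $\sigma_j$ extends as a power series. So $\sigma_j(g_{j,t})$ is tame there, and we move this term into $h_t$. We take $T$ inside this neighborhood.
        \item[(b)] $M_{j,0,t}$ is bounded and $g_j(\bzero)=s\in S$. Put $\omega_t=g_{j,t}-s$.
        \item[(c)] $M_{j,0,t}\to\infty$. Put $\omega_t=1/g_{j,t}$.
    \end{enumerate}
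    In cases (b) and (c) we have $0<|\omega_t|<\delta$ on $T$ for large $t$. In (b) this follows from the continuity of $g_j$ and Eq.~\eqref{eq:monomial}, and in (c) from Eq.~\eqref{eq:monomial} with $s=0$. Taking the principal logarithm of the ratio in Eq.~\eqref{eq:monomial}, we can write
    \[
        \omega_t(\by)=\lambda_t\,y_1^{k_1}y_2^{k_2}\,e^{\theta_t(\by)},
        \qquad \bk=(k_1,k_2)\in\{(0,0),(\pm1,0),(0,\pm1)\}.
    \]
    Here $\lambda_t\ne0$ is real with a sign that does not depend on $t$. The sequence $\theta_t$ is tame on $T$, is real at real points, and satisfies $|\theta_t|<1$. At real points of $T$, Eq.~\eqref{eq:Phi} gives
    \[
        \sigma_j(g_{j,t})=\Phi_{j,\sign\omega_t}(\ln|\omega_t|),
    \]
    where $\Phi_{j,\pm}$ come from the expansions of $\sigma_j$ on the two sides of $s$ in case (b), and at $\pm\infty$ in case (c).

    We use logarithmic coordinates $\by=e^{\bzeta}=(e^{\zeta_1},e^{\zeta_2})$ on
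    \[
        D=\{\bzeta\in\C^2:|\operatorname{Re}\zeta_i-\ln r_i|<1,\ -1<\operatorname{Im}\zeta_i<4\text{ for }i=1,2\}.
    \]
    For $\bo\in\{0,1\}^2$, the set $\operatorname{Im}\bzeta=\pi\bo$ corresponds to the real quadrant of $T$ with $\sign y_i=(-1)^{o_i}$. Define on all of $D$
    \[
        \psi^{\bo}_{j,t}(\bzeta)=\Phi_{j,\,(-1)^{\bk\cdot\bo}\sign\lambda_t}\Big(\ln|\lambda_t|+\bk\cdot\bzeta+\theta_t(e^{\bzeta})-\ii\pi\,\bk\cdot\bo\Big).
    \]
    The argument has real part $\ln|\omega_t(e^{\bzeta})|<\ln\delta$, and its imaginary part has magnitude less than $4+1+\pi<10$. So $\psi^{\bo}_{j,t}$ is well defined and tame on $D$. It agrees with $\sigma_j(g_{j,t}(e^{\bzeta}))$ when $\operatorname{Im}\bzeta=\pi\bo$.

    The function $\psi^{\bo}_{j,t}$ depends on $\bo$ only through $\bk\cdot\bo$, so it is independent of $o_1$ or of $o_2$. Consequently the tame sequences
    \[
        \Ncal^{\bo}_t(\bzeta)=h_t(e^{\bzeta})+\sum_jc_{j,t}\,\psi^{\bo}_{j,t}(\bzeta),
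    \]
    where $j$ ranges over cases (b) and (c), satisfy
    \begin{equation}\label{eq:alternating}
        \sum_{\bo\in\{0,1\}^2}(-1)^{o_1+o_2}\,\Ncal^{\bo}_t\equiv0\qquad\text{on }D.
    \end{equation}

    \paragraph{Step 4: The maximum sees both signs.}
    Since $|y_1|<|y_2|$ on $T$, the target equals a linear function $\ell^{\bo}$ on quadrant $\bo$, namely
    \[
        \ell^{(0,0)}=\ell^{(1,0)}=y_2,\qquad\ell^{(0,1)}=y_1,\qquad\ell^{(1,1)}=0.
    \]
    Thus $\Ncal_t^{\bo}(\bzeta)\to\ell^{\bo}(e^{\bzeta})$ for almost every $\bzeta\in D$ with $\operatorname{Im}\bzeta=\pi\bo$. By Fubini's theorem, there is a real point $\bu\in D$ such that this convergence holds at $\bu$ for $\bo=\bzero$, and at $\bu+(\tau+\ii\pi)\bo$ for every $\bo\ne\bzero$ and almost every small real $\tau$.

    Fix $\bo\ne\bzero$. For small $\tau_0>0$, the sequence $z\mapsto\Ncal_t^{\bo}(\bu+z\bo)$ is tame on the rectangle $|\operatorname{Re}z|<\tau_0$, $-1<\operatorname{Im}z<4$. It converges to $\ell^{\bo}(e^{\bu+z\bo})$ almost everywhere on the segment $\operatorname{Im}z=\pi$. By Lemma~\ref{lem:one}, a subsequence converges locally uniformly on the rectangle. By the identity theorem, its limit is $\ell^{\bo}(e^{\bu+z\bo})$ everywhere on the rectangle.

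    Setting $z=0$, we obtain a subsequence along which $\Ncal_t^{\bo}(\bu)\to\ell^{\bo}(e^{\bu})$ for all four $\bo$. The alternating sum of these limits is $-e^{u_1}\ne0$. This contradicts Eq.~\eqref{eq:alternating}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:power}}\label{app:power}

\begin{proof}
    Suppose that $\Ncal_t$ are networks with hidden sizes $(n,m)$ and $\err(\Ncal_t)\to0$. We may assume that $\Ncal_t\to f_d$ almost everywhere on the cube. By compactness of the Grassmannian, we may also assume that
    \[
        W_t\coloneqq\mathrm{span}\{\bw_{i,t}\bw_{i,t}^\top:i\in[n]\}\longrightarrow W,\qquad\dim W\le n.
    \]
    Passing to further subsequences does not change $W$. By Lemma~\ref{lem:mantel}, some triple is not covered by $W$, say $\{1,2,3\}$. On the open set
    \[
        O=\{\bx\in(0,1)^d:\min\{x_1,x_2,x_3\}>x_i\text{ for all }i>3\},
    \]
    which meets $F$, we have $f_d=\max\{x_1,x_2,x_3\}$.

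    \paragraph{Choosing a point.}
    Let $S\ni0$ be a finite set outside which $\sigma$ is real analytic. Consider a first layer neuron, with preactivation $z_t(\bx)=\bw_t^\top\bx+b_t$. If $\bw_t=\bzero$, the neuron is constant and we absorb it into the biases. Otherwise we may assume that $\bw_t/\norm{\bw_t}\to\bv$, and that $(b_t-s)/\norm{\bw_t}\to\beta_s\in[-\infty,\infty]$ for each $s\in S$.

    The matrix $\bv\bv^\top$ is nonzero and lies in $W$. So $\bv$ is not orthogonal to $F$, and no hyperplane $\{\bv^\top\bx+\beta_s=0\}$ contains $F$. Choose $\bp\in F\cap O$ outside these hyperplanes, for all neurons and all finite $\beta_s$. Then there is $c>0$ such that for every first layer neuron and all large $t$,
    \begin{equation}\label{eq:away}
        |z_t(\bp)-s|\ge c\norm{\bw_t}\qquad\text{for all }s\in S.
    \end{equation}

    \paragraph{The first layer is tame near $\bp$.}
    Assume that $z_t(\bp)\to z\in[-\infty,\infty]$. By Eq.~\eqref{eq:away}, for $s\in S$ the affine function
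    \[
        \xi_{s,t}(\bx)\coloneqq\frac{z_t(\bx)-s}{z_t(\bp)-s}
    \]
    satisfies $|\xi_{s,t}-1|\le1/2$ on $\ball(\bp,c/2)$. There are three cases.
    \begin{itemize}
        \item If $z=s\in S$, then at real points of this ball the neuron equals $\Phi(\ln|z_t(\bp)-s|+\Log\xi_{s,t})$. Here $\Phi$ is as in Eq.~\eqref{eq:Phi}, for the side of $s$ on which $z_t(\bp)$ lies.
        \item If $z=\pm\infty$, then the neuron equals $\Phi(-\ln|z_t(\bp)|-\Log\xi_{0,t})$, where $\Phi$ comes from the expansion at $\pm\infty$.
        \item If $z\in\reals\setminus S$, then $\norm{\bw_t}$ is bounded by Eq.~\eqref{eq:away}. So $z_t$ maps a fixed complex ball around $\bp$ into a small disc around $z$, on which $\sigma$ extends as a power series.
    \end{itemize}
    In each case the neuron extends to a tame sequence on a complex ball around $\bp$. Its Hessian at real points is a multiple of $\bw_t\bw_t^\top$.

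    It follows that the $g_{j,t}$ are tame on a ball around $\bp$ whose real points lie in $O$, and that their Hessians lie in $W_t$. Adding affine functions affects neither property. By Proposition~\ref{prop:key}, $W$ covers $\{1,2,3\}$, a contradiction.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:weights}}

\begin{proof}
    If the theorem fails, then for every $t\ge3$ there are $B_t\ge t$ and a network $\Ncal_t$ with hidden sizes $(n,m)$ and weights at most $B_t$ such that
    \[
        \err(\Ncal_t)<L^{-t},\qquad\text{where }L=L_t\coloneqq\ln B_t\to\infty.
    \]
    Define $W_t$, $W$ and $O$ as in Appendix~\ref{app:power}, where again $W$ does not cover $\{1,2,3\}$. The choice of $\bp$ made there works for any finite set $S$. Taking $S=\{0\}$, we obtain $\bp\in F\cap O$ and $c>0$ with $|z_t(\bp)|\ge c\norm{\bw_t}$ for every nonconstant first layer neuron. In particular, $z_t$ has constant sign and $|z_t|\ge|z_t(\bp)|/2$ at the real points of $\ball(\bp,c/2)$.

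    \paragraph{The first layer.}
    We work in $\ball(\bp,L^{-5})$. If $|z_t(\bp)|\ge L^2$, replace $\sigma$ in this neuron by the appropriate affine piece of $\sigma_\infty$. By (E1), these replacements change the output at real points by $\Ocal(B_t^2e^{-L^2/4})$, which is $o(L^{-k})$ for every fixed $k$.

    If $|z_t(\bp)|<L^2$, then $\norm{\bw_t}<L^2/c$, and so $|z_t-z_t(\bp)|\le L^{-3}/c$ on the ball. For large $t$ the values of $z_t$ lie in $\Sigma$, and by (E2) the neuron extends as $\sigma_+(z_t)$ or $\sigma_-(z_t)$.

    Let $g_{j,t}$ be the second layer preactivations after these replacements. They are holomorphic on $\ball(\bp,L^{-5})$, and their Hessians at real points lie in $W_t$.

    \paragraph{Choosing a scale.}
    For $k\ge6$, let $\osc_j(k)$ be the supremum of $|g_{j,t}-g_{j,t}(\bp)|$ on $\ball(\bp,L^{-k})$. The Schwarz lemma, applied on complex lines through $\bp$, gives $\osc_j(k+5)\le L^{-5}\osc_j(k)$. So for each $j$, at most one $k\in\{6,11,\ldots,6+5m\}$ has $\osc_j(k)\in[L^{-3},L^2)$. Hence one of these $m+1$ values of $k$, which we may take to be independent of $t$, satisfies
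    \begin{equation}\label{eq:gap}
        \osc_j(k)<L^{-3}\quad\text{or}\quad\osc_j(k)\ge L^2\qquad\text{for every }j\in[m].
    \end{equation}
    Define
    \[
        \tilde\Ncal_t(\bx)=L^k\big(\Ncal_t(\bp+L^{-k}\bx)-p_1\big),\qquad
        \tilde g_{j,t}(\bx)=g_{j,t}(\bp+L^{-k}\bx).
    \]
    On the real unit ball, the squared $L_2$ distance between $\tilde\Ncal_t$ and $\max\{x_1,x_2,x_3\}$ is at most $L^{k(d+2)-t}\to0$. So we may assume convergence almost everywhere, and this is unaffected by the replacements in the first layer. By (E2), the $\tilde g_{j,t}$ are tame on $\ball(\bzero,3)$. Their Hessians at real points lie in $W_t$.

    \paragraph{The second layer.}
    Let $M_{j,t}$ be the supremum of $|\tilde g_{j,t}|$ on $\ball(\bzero,1)$.

    Suppose that $M_{j,t}\ge L^2/2$. By Lemma~\ref{lem:several}, we may assume that $\tilde g_{j,t}/M_{j,t}$ converges to a nonzero holomorphic function. So for almost every real $\bx$ in the unit ball, there is $c_{\bx}>0$ with $|\tilde g_{j,t}(\bx)|\ge c_{\bx}L^2$ for large $t$. Replace $\sigma$ in this neuron by $\sigma_\infty$, which satisfies Assumption~\ref{asm:power}. This changes $\tilde\Ncal_t(\bx)$ by $\Ocal(L^kB_te^{-c_{\bx}L^2/2})\to0$.

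    Suppose instead that $M_{j,t}<L^2/2$. Then $\osc_j(k)<L^{-3}$ by Eq.~\eqref{eq:gap}, so $\tilde g_{j,t}$ maps $\ball(\bzero,1)$ into $\Sigma$. If $|\tilde g_{j,t}(\bzero)|\ge1$, then $\tilde g_{j,t}$ has constant sign at real points, and the neuron extends to the tame sequence $\sigma_\pm(\tilde g_{j,t})$. We collect such terms, together with the constant term, in $h_t$. If $|\tilde g_{j,t}(\bzero)|<1$, then the neuron is unchanged when we set $\sigma$ to zero outside $[-2,2]$. By (E2), the activation so obtained satisfies Assumption~\ref{asm:power}.

    All the hypotheses of Proposition~\ref{prop:key} now hold on $\ball(\bzero,1)$. So $W$ covers $\{1,2,3\}$, a contradiction.
\end{proof}

\section{Technical lemmas}

We use three published results. The first follows from the o-minimality of the Pfaffian closure of the real field with restricted analytic functions \cite{speissegger}, in which $\exp$ and $\erf$ are definable, together with cell decomposition \cite[Ch.~3]{dries}.

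\begin{theorem}[Uniform finiteness]\label{thm:ominimal}
    If $X\subseteq\reals^k\times\reals^l$ is definable, then the number of connected components of $\{\bx:(\lambda,\bx)\in X\}$ is bounded independently of $\lambda\in\reals^k$.
\end{theorem}

\begin{theorem}[Montel's theorem, see \cite{schiff}]\label{thm:montel}
    A sequence of holomorphic functions that omit the values $0$ and $1$ on a connected open subset of $\C$ has a subsequence that converges locally uniformly, either to a holomorphic function or to $\infty$.
\end{theorem}

\begin{theorem}[Mantel's theorem]\label{thm:mantel}
    A triangle-free graph on $d$ vertices has at most $\floor{d^2/4}$ edges.
\end{theorem}

\begin{lemma}\label{lem:mantel}
    If $W$ covers every triple in $[d]$, then $\dim W\ge\floor{(d-1)^2/4}$.
\end{lemma}

\begin{proof}
    For each triple $I$, choose a nonzero $A_I\in W$ that annihilates $F_I$. The space $F_I$ contains $\be_l$ for $l\notin I$, and it contains the all-ones vector. So $A_I$ is supported on $I\times I$ and has zero row sums. In particular, it has a nonzero entry off the diagonal.

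    Order the pairs $\{i,j\}\subseteq[d]$ in any way. Call the first pair with $(A_I)_{ij}\ne0$ the leading pair of $A_I$. It is contained in $I$. Matrices with distinct leading pairs are linearly independent, so at most $\dim W$ pairs are leading. The other pairs form a triangle-free graph. By Thm.~\ref{thm:mantel},
    \[
        \dim W\ge\binom d2-\floor{d^2/4}=\floor{(d-1)^2/4}.\qedhere
    \]
\end{proof}

\begin{lemma}\label{lem:one}
    Let $h_t$ be tame on a connected open set $U\subseteq\C$. Suppose that the sequence $h_t(z)$ is bounded for each of infinitely many points $z\in U$. Then a subsequence converges locally uniformly on $U$ to a holomorphic function.
\end{lemma}

\begin{proof}
    This is clear if infinitely many $h_t$ are constant. Otherwise we may assume that the sets $h_t^{-1}(\{0,1\})$ are discrete, so by Thm.~\ref{thm:ominimal} their sizes are bounded. Along a subsequence, their points converge on the Riemann sphere to the points of a finite set $Z$.

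    On every compact subset of the connected open set $U\setminus Z$, the functions $h_t$ eventually omit $0$ and $1$. By Thm.~\ref{thm:montel} and a diagonal argument, a subsequence converges locally uniformly on $U\setminus Z$, to a holomorphic function or to $\infty$. The latter is impossible, since $h_t(z)$ is bounded for some $z\notin Z$. Finally, the subsequence is uniformly Cauchy on a small circle around each point of $Z\cap U$. By the maximum principle, it is uniformly Cauchy on the enclosed disc.
\end{proof}

\begin{lemma}\label{lem:several}
    Let $h_t$ be tame on $\ball(\bp,3r)\subseteq\C^d$, with $\sup_{\ball(\bp,r)}|h_t|=1$ for all $t$. Then a subsequence converges uniformly on $\ball(\bp,r)$ to a holomorphic function that is not identically zero.
\end{lemma}

\begin{proof}
    We claim that the sequence is uniformly bounded on $\ball(\bp,2r)$. If not, then along a subsequence there are unit vectors $\bv_t\in\C^d$ and numbers $|z_t|\le2r$ with $|h_t(\bp+z_t\bv_t)|\to\infty$. The sequence $z\mapsto h_t(\bp+z\bv_t)$ is tame on $|z|<3r$ and bounded on $|z|<r$, which contradicts Lemma~\ref{lem:one}.

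    By the Cauchy estimates and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $\ball(\bp,2r)$, and hence uniformly on $\ball(\bp,r)$. The modulus of its limit has supremum $1$ there.
\end{proof}

\end{document}
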